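\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\title{Locating eigenvalues from the peaks of\\ smoothed spectral measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The peaks of a smoothed spectral measure can be used to locate eigenvalues of a self-adjoint operator. We determine how well they do so at a fixed smoothing parameter $\epsilon$, with no separation assumption on the spectrum. For every rational kernel whose shifts lie at least $\epsilon$ from the real axis, the worst-case distance needed to match up to $k$ peaks with distinct spectral points is at least $(\frac{2}{\pi}\log k-C)\epsilon$, where $C$ depends on the kernel. Up to the additive constant, this bound is attained by the Poisson kernel and by a family of second-order kernels. The usual high-order kernels with equispaced poles can produce more peaks than there are eigenvalues. For the optimal family, we also show that the eigenvalue count in any interval dominates the count of $k$ peaks smeared by a hyperbolic secant, up to $\mathcal{O}(\log^2 k)$. For the Poisson kernel, extremal examples come from the Bethe equations of the Heisenberg spin chain.
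\end{abstract}

\section{Introduction}\label{sec:intro}
Eigenvalues in a gap of the essential spectrum are hard to compute, because truncating the operator can introduce spurious ones. Colbrook, Horning, and Townsend~\cite{CHT} avoid this spectral pollution by convolving a spectral measure $\mu_f$ with a rational kernel $K_\epsilon$, which only requires shifted linear solves and inner products. In one application, they obtain a thousand clustered eigenvalues of a Dirac operator as the local maxima, or \emph{peaks}, of the Poisson-smoothed measure~\cite[\S7.3]{CHT}. Their justification is a limit as $\epsilon\downarrow0$ at a fixed point of the real line. A computation, however, uses a fixed $\epsilon$, and one rarely knows in advance whether the eigenvalues are separated on that scale. What do $k$ peaks certify about the spectrum? Can the high-order kernels of~\cite{CHT}, which greatly improve the approximation of densities, improve this certificate too?

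We answer both questions. Let $\epsilon D_k(K)$ be the worst-case distance needed to match up to $k$ peaks of $K_\epsilon*\mu_f$ with \emph{distinct} points of the spectrum. There are three main results (see Theorem~\ref{thm:main}):
\begin{enumerate}
\item Every rational kernel $K$ without poles in $|\im z|<1$ has $D_k(K)\geq\frac2\pi\log k-C_K$.
\item The Poisson kernel has $D_k=\frac2\pi\log k+\mathcal{O}(1)$. So does, for each fixed $m\geq2$, a second-order kernel with poles $\pm i,\pm3i,\dots,\pm(2m-1)i$.
\item The kernels of order $m\geq2$ with equispaced poles in~\cite{CHT} have $D_k=\infty$ for large $k$.
\end{enumerate}
Thus no rational kernel guarantees a matching within $\mathcal{O}(\epsilon)$ uniformly in $k$, and none improves the growth rate of the first-order kernel. The constant $2/\pi$ comes from a law that describes where the eigenvalues behind a given set of peaks must lie (see Theorem~\ref{thm:sech}). For the Poisson kernel, this law is sharp up to its error term, with peaks arbitrarily close to any prescribed points (see Theorem~\ref{thm:bethe}).

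We define $D_k$ in section~\ref{sec:def} and discuss earlier work in section~\ref{sec:related}. Upper bounds are given in section~\ref{sec:upper} and the lower bound in section~\ref{sec:lower}. Section~\ref{sec:examples} contains three examples and section~\ref{sec:conc} some open questions. The two longer upper-bound proofs are in Appendix~\ref{sec:app}.

\section{The peaks of a smoothed spectral measure}\label{sec:def}
Let $\mathcal{L}$ be a self-adjoint operator with spectrum $\Lambda(\mathcal{L})$, and let $f$ be a unit vector. The spectral measure $\mu_f$ is the probability measure determined by
\begin{equation}\label{eq:res}
\langle(\mathcal{L}-z)^{-1}f,f\rangle=\int_\R\frac{d\mu_f(\lambda)}{\lambda-z},\qquad z\in\C\setminus\R.
\end{equation}
Its support is contained in $\Lambda(\mathcal{L})$, and isolated points of the support are eigenvalues. Conversely, every probability measure $\mu$ is a spectral measure of an operator with spectrum $\supp\mu$, namely multiplication by $\lambda$ on $L^2(\mu)$. If $\mu$ has $n$ atoms and no other mass, this operator is an $n\times n$ Hermitian matrix. We can therefore work with measures.

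We call $K$ \emph{admissible} if it is a real rational function in $L^1(\R)$ with $\int_\R K=1$ and no poles in the strip $|\im z|<1$. Multiple poles are allowed, and the last condition only fixes the scale. With $K_\epsilon(x)=\epsilon^{-1}K(x/\epsilon)$, partial fractions and~\eqref{eq:res} express $K_\epsilon*\mu_f$ through linear solves whose shifts lie at least $\epsilon$ from the real axis. This function is real analytic and nonconstant. Its peaks are therefore strict and isolated, and they are the points where its derivative changes sign from positive to negative.

\begin{definition}[Matching radius]
Distinct peaks $p_1,\dots,p_j$ of $K_\epsilon*\mu$ can be matched within $r$ if there are distinct $\lambda_1,\dots,\lambda_j\in\supp\mu$ with $|p_l-\lambda_l|\leq r$ for all $l$. The matching radius $D_k(K)\in[0,\infty]$ is the infimum of the $D\geq0$ such that, for every probability measure $\mu$, every set of at most $k$ peaks of $K_\epsilon*\mu$ can be matched within $\epsilon D$.
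\end{definition}

By scaling, $D_k(K)$ does not depend on $\epsilon$. If some finitely supported measure has more peaks than atoms, then $D_k(K)=\infty$ for all large $k$. The kernels for which we prove upper bounds are
\begin{equation}\label{eq:Pm}
P_m(x)=\frac{c_m}{\prod_{j=1}^m\left(x^2+(2j-1)^2\right)}=\frac1\pi\sum_{j=1}^m\frac{(2j-1)\alpha_j}{x^2+(2j-1)^2},\qquad
\alpha_j=(-1)^{j-1}\frac{\binom{2m-1}{m-j}}{\binom{2m-2}{m-1}},
\end{equation}
where $c_m>0$ normalizes the integral. They require $m$ solves per evaluation. The kernel $P_1$ is the Poisson kernel, and for $m\geq2$ the kernel $P_m$ has order two in the sense of~\cite[Def.~5.1]{CHT}.

\begin{theorem}\label{thm:main}
The matching radius has the following properties.
\begin{enumerate}
\item[(i)] For each admissible $K$, there is a constant $C_K$ such that $D_k(K)\geq\frac2\pi\log k-C_K$ for all $k\geq1$. This remains true if only finite Hermitian matrices are considered.
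\item[(ii)] For each $m\geq1$, there is a constant $C_m$ such that $D_k(P_m)\leq\frac2\pi\log k+C_m$ for all $k\geq1$.
\item[(iii)] If $m\geq2$ and $K$ is the $m$th order kernel of~\cite[\S5.1.1]{CHT}, with poles $\frac{2j}{m+1}-1\pm i$ for $1\leq j\leq m$, then $D_k(K)=\infty$ for all large $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
See section~\ref{sec:lower} for (i), Theorem~\ref{thm:match} for (ii), and section~\ref{sec:equi} for (iii).
\end{proof}

In all proofs we take $\epsilon=1$, unless $\epsilon$ appears explicitly, and write $S=\supp\mu$ and $F=K'*\mu$. The Fourier transform is $\widehat K(\omega)=\int_\R K(x)e^{-i\omega x}\,dx$.

\section{Related results}\label{sec:related}
The matching radius connects questions from three areas, which we review briefly.

\subsection{Eigenvalue enclosures}
Kahan's theorem pairs $k$ Ritz values of a Hermitian matrix with $k$ of its eigenvalues, counted with multiplicity, at a distance bounded by the residual norm~\cite[\S11.5]{Parlett}. Theorem~\ref{thm:main} is the corresponding statement for peaks, where a dependence on $k$ turns out to be unavoidable. The convergence theory for rational kernels in~\cite{CHT}, and its extension to generalized eigenfunctions in~\cite{CHX}, bounds errors in the values of the smoothed quantities. It does not count their peaks.

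\subsection{Modes of mixtures and point charges}
In statistics, the peaks of $K*\mu$ are the modes of a mixture. A mixture of $n$ Gaussians of equal variance on the line has at most $n$ modes~\cite{Silverman}, although extra modes occur in higher dimensions~\cite{EFR}. Gabrielov, Novikov, and Shapiro~\cite{GNS} conjectured that a nonconstant function $\sum_{j=1}^n\zeta_j((x-x_j)^2+y_j^2)^{-\alpha}$, with $\alpha\geq1/2$, has at most $2n-1$ critical points. This was proved in 2026; see Oliveira~\cite{Oliveira} and also Duan~\cite{Duan}. It is the closest earlier result that we know, since the case $\alpha=1$ shows that $n$ atoms give at most $n$ Poisson peaks.

That count is taken over the whole line. It does not say where the atoms are, and it gives no information when the spectrum is infinite. Our upper bounds are local and allow arbitrary spectrum. We are not aware of earlier bounds, upper or lower, on the growth of $D_k$.

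\subsection{The Heisenberg chain}
Bethe~\cite{Bethe} described eigenstates of the spin-$\frac12$ Heisenberg chain through a system of algebraic equations. Hulth\'en~\cite{Hulthen} found that the roots for the antiferromagnetic ground state have a hyperbolic secant as their limiting density; see~\cite{Kozlowski} for a rigorous treatment. The same equations produce our extremal matrices, and we solve them by the variational method of Yang and Yang~\cite{YangYang}. We use no results about the spin chain itself.

\section{Kernels that count eigenvalues}\label{sec:upper}
Our upper bounds rest on a sign property of $P_m'$ in the complex plane. Set $r_1=1/\sqrt3$ and $r_m=1$ for $m\geq2$.

\begin{lemma}\label{lem:sign}
Let $z=s+iy$ with $s\neq0$ and $0<y\leq1$. If $y=1$ or $|s|\geq r_m$, then $\im P_m'(z)>0$.
\end{lemma}
\begin{proof}
Since $\im P_m'(s+iy)$ is even in $s$, we take $s>0$. Suppose first that $|z|\geq1$. Put $\theta=\arg z$ and $\theta_j=\arg(z^2+(2j-1)^2)$, all of which lie in $(0,\pi/2)$. We have
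\[
\theta_j=\arctan\frac{2j-1+y}{s}-\arctan\frac{2j-1-y}{s}\leq\arctan\frac{2j}{s}-\arctan\frac{2j-2}{s},
\]
so $\Theta=\theta_1+\dots+\theta_m<\pi/2$. Also $\theta_1\geq\theta$, because $\im(z+1/z)\geq0$. In the sum
\[
-P_m'(z)=\sum_{j=1}^m\frac{2zP_m(z)}{z^2+(2j-1)^2},
\]
the $j$th term therefore has argument $\theta-\theta_j-\Theta\in(-\pi,0)$, and $\im P_m'(z)>0$. In the remaining case $m=1$ and $s^2\geq1/3$, and direct calculation gives
\[
\im P_1'(z)=\frac{2y\left(3s^4+2s^2(1+y^2)-(1-y^2)^2\right)}{\pi|1+z^2|^4}>0.\qedhere
\]
\end{proof}

\subsection{Isolated clusters}
The first consequence resembles Gershgorin's theorem: a cluster that is separated from the rest of the spectrum has no more peaks than eigenvalues.

\begin{theorem}\label{thm:cluster}
Let $K=P_m$ and let $\mu$ be a probability measure with support $S$. If $a<b$ are both at distance at least $r_m\epsilon$ from $S$, then $K_\epsilon*\mu$ has at most $\#(S\cap(a,b))$ peaks in $(a,b)$.
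\end{theorem}
\begin{proof}
We may assume that $S\cap(a,b)$ consists of finitely many points $\lambda_1,\dots,\lambda_n$. Then $F$ is analytic near the rectangle $[a,b]\times[-1,1]$, apart from double poles at $\lambda_j\pm i$, and $F(\bar z)=\overline{F(z)}$. Choose a real $c\notin\{F(a),F(b)\}$ so small that the number $N$ of downward sign changes of $F-c$ in $(a,b)$ is at least the number of peaks. There are then $N+\tau$ upward sign changes, where
\[
\tau=\tfrac12\left(\sgn(F(b)-c)-\sgn(F(a)-c)\right).
\]
Follow the upper half of the boundary of the rectangle from $b$ to $a$, passing below each pole on a small semicircle. By Lemma~\ref{lem:sign}, $F-c$ stays in the upper half-plane on the straight parts, and on each semicircle its argument increases by $2\pi+o(1)$. The total change of argument is thus $2\pi n+\pi\tau$. By symmetry and the argument principle, $F-c$ has $2n+\tau$ zeros in the rectangle. Hence $2N+\tau\leq2n+\tau$.
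\end{proof}

The case $n=0$ shows that each peak is within $r_m\epsilon$ of $S$. Many peaks can, however, be close to the same eigenvalue (see section~\ref{sec:bethe}).

\subsection{Matching without separation}
A cluster of $k$ eigenvalues can have length proportional to $k\epsilon$, so Theorem~\ref{thm:cluster} only gives $D_k=\mathcal{O}(k)$. The next theorem reduces this to a logarithm and shows that only the local density of the peaks matters.

\begin{theorem}\label{thm:match}
Let $K=P_m$ and let $\mu$ be a probability measure. Consider a finite set of peaks of $K_\epsilon*\mu$ with at most $M\geq1$ members in any interval of length $\epsilon$. This set can be matched within
\[
\left(\frac2\pi\log M+C_m\right)\epsilon,
\]
where $C_m$ depends only on $m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:match}.
\end{proof}

Taking $M=k$ proves Theorem~\ref{thm:main}(ii). Densely packed peaks are very shallow, so there is a better bound for peaks whose curvature exceeds a given tolerance.

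\begin{corollary}\label{cor:sharp}
Let $K=P_m$, $u=K_\epsilon*\mu$, and $0<\delta\leq1$. A finite set of peaks $p$ that satisfy $\epsilon^2|u''(p)|\geq\delta u(p)$ can be matched within $(\frac2\pi\log\log(2/\delta)+C_m')\epsilon$, where $C_m'$ depends only on $m$.
\end{corollary}
\begin{proof}
For real $s$ and for $z$ in the rectangle $|\re z|\leq2$, $|\im z|\leq1/2$, we have $|K'(s+z)|\leq CK(s)$. The analytic function $F(p+z)/z$ is therefore bounded by $2Cu(p)$ on this rectangle, and its modulus at $0$ is at least $\delta u(p)$. By Jensen's inequality, it has $\mathcal{O}(\log(2/\delta))$ zeros in $[-1,1]$. Apply Theorem~\ref{thm:match} with $M=\mathcal{O}(\log(2/\delta))$.
\end{proof}

\subsection{A hyperbolic secant law}
The constant $2/\pi$ is the decay length of the probability density
\[
\sigma(x)=\tfrac12\sech(\pi x/2).
\]
Each peak accounts for one eigenvalue, but that eigenvalue must be thought of as spread out with density $\sigma_\epsilon=\epsilon^{-1}\sigma(\cdot/\epsilon)$.

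\begin{theorem}\label{thm:sech}
Let $K=P_m$, let $\mu$ be a probability measure with support $S$, and let $p_1,\dots,p_k$ be distinct peaks of $K_\epsilon*\mu$. For every interval $I$,
\begin{equation}\label{eq:sech}
\#(S\cap I)-\int_I\sum_{j=1}^k\sigma_\epsilon(t-p_j)\,dt\geq-C_m\log^2(k+1),
\end{equation}
where $C_m$ depends only on $m$. If $S$ has exactly $k$ points, then the left-hand side is also at most $2C_m\log^2(k+1)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sech} for~\eqref{eq:sech}. The last statement follows by applying~\eqref{eq:sech} to the components of $\R\setminus I$, of which there are at most two.
\end{proof}

\section{A lower bound for all rational kernels}\label{sec:lower}
We now prove Theorem~\ref{thm:main}(i). There are two steps. An analytic argument shows that $k$ crowded peaks force spectrum to be present at distance about $\frac2\pi\log k$. A topological argument then produces $k$ crowded peaks from so few eigenvalues that a distant one is needed in every matching.

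\subsection{Crowded peaks force distant spectrum}
The following lemma adapts the argument of Shapiro and Shields~\cite{SS} for zeros on a radius of the disc.

\begin{lemma}\label{lem:force}
For each admissible $K$, there is a constant $R\geq1$ with the following property. Let $\mu$ be a nonzero positive measure, either finite or locally finite and periodic, such that $K*\mu$ has at least $k\geq2$ peaks in $[0,1]$. If $1<x_0\leq\frac2\pi\log k-R$, then $\dist(x_0,S)<R$.
\end{lemma}
\begin{proof}
Constants in this proof depend only on $K$. At infinity, $K(x)\sim cx^{-r}$ with $c\neq0$ and $r\geq2$. Choose $q\in\{1,2\}$ so that $\ell=r+q$ is even. There are $R_0$, $Q$, and $C$ such that $K^{(q)}(s)$ has one fixed sign and modulus at least $(1+|s|)^{-\ell}/C$ for real $|s|\geq R_0$, and
\[
|K^{(q)}(s+iy)|\leq C(1+|s|)^{-\ell}(1-|y|)^{-Q},\qquad s\in\R,\quad|y|<1.
\]
Let $g=K^{(q)}*\mu$ and suppose that $\dist(x_0,S)\geq R_0$. Then $|g(x_0)|\geq C^{-1}\int(1+|x_0-\lambda|)^{-\ell}\,d\mu(\lambda)>0$. Since $1+|x_0-\lambda|\leq(1+|x-x_0|)(1+|x-\lambda|)$, it follows that
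\[
|g(x+iy)|\leq C^2|g(x_0)|(1+|x-x_0|)^\ell(1-|y|)^{-Q}.
\]
The variable $\zeta=e^{\pi(x_0-z)/2}$, where $z=x+iy$, maps the strip onto $\re\zeta>0$. On the smaller half-plane $\re\zeta>1/2$, both $1+|x-x_0|$ and $(1-|y|)^{-1}$ are $\mathcal{O}(|\zeta|)$, the latter because $\cos(\pi y/2)=\re\zeta/|\zeta|$. Hence $\zeta^{-\ell-Q}g(z)/g(x_0)$ is bounded there by a constant $C'$, and it equals $1$ at $\zeta=1$.

By Rolle's theorem, $g$ has at least $k-1$ zeros in $[0,1]$. They correspond to points $\zeta_j\in(1,e^{\pi x_0/2}]$. Dividing by the Blaschke factors $(\zeta_j-\zeta)/(\zeta_j+\zeta-1)$ of the smaller half-plane and evaluating at $\zeta=1$, we obtain
\[
1\leq C'\prod_{j=1}^{k-1}\left(1-\zeta_j^{-1}\right)\leq C'\exp\left(-(k-1)e^{-\pi x_0/2}\right).
\]
This contradicts $x_0\leq\frac2\pi\log k-R$ if $R\geq\max(1,R_0)$ is large enough.
\end{proof}

\subsection{Prescribing the peaks}
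We work with periodic measures so that atoms cannot escape to infinity. Call $L>0$ \emph{nonresonant} if $\widehat K(2\pi j/L)\neq0$ for all $j\geq1$. On $(0,\infty)$, $\widehat K$ is a nonzero exponential polynomial, so all but countably many $L$ are nonresonant.

\begin{lemma}\label{lem:prescribe}
Let $K$ be admissible, and suppose that no finitely supported probability measure has more peaks than atoms. Let $L$ be nonresonant and $0<p_1<\dots<p_k<L$. Then there is a nonzero positive $L$-periodic measure $\mu$, supported on at most $k$ points per period, such that $K*\mu$ is nonconstant and has peaks at $p_1,\dots,p_k$.
\end{lemma}
\begin{proof}
Identify periodic objects with objects on $\mathbb{T}=\R/L\Z$. For a measure or function $\nu$ on $\mathbb{T}$, let $c(\nu)=(\int_{\mathbb{T}}e^{2\pi ijx/L}\,d\nu)_{j=1}^k\in\C^k$.

\emph{A sphere of measures.} Let $X$ be the weakly compact set of probability measures on $\mathbb{T}$ supported on at most $k$ points. On $X$ we have $c\neq0$, since Vandermonde matrices are invertible. Carath\'eodory's theorem states that each nonzero vector in $\C^k$ is $c(\nu)$ for exactly one positive measure $\nu$ supported on at most $k$ points~\cite[\S4.1]{GS}. Thus $c/\|c\|$ is a homeomorphism from $X$ onto $\mathbb{S}^{2k-1}$.

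\emph{A sphere of sign patterns.} Let $Y\subset L^1(\mathbb{T})$ be the compact set of $\pm1$-valued step functions with at most $2k$ jumps. These are exactly the functions $\sgn T$, where $T$ is a nonzero real trigonometric polynomial of degree at most $k$. The set
\[
Z=\left\{\left(\textstyle\int_{\mathbb{T}}g,\ c(g)\right):-1\leq g\leq1\right\}\subset\R\times\C^k
\]
is compact and convex, with $0$ in its interior. Linear functionals on it have the form $\int gT$, and for $T\neq0$ the only maximizer is $g=\sgn T$. Hence $g\mapsto(\int g,c(g))$ is a homeomorphism from $Y$ onto $\partial Z\cong\mathbb{S}^{2k}$. The line $\R\times\{0\}$ meets $\partial Z$ only twice, at the images of the constants $\pm1$. Therefore $c\neq0$ on $Y^*=Y\setminus\{\pm1\}$.

\emph{A map between them.} For $\mu\in X$, the analytic function $F=K'*\mu$ has mean zero, and it is not identically zero because $L$ is nonresonant. Let $k'$ be the number of peaks of $K*\mu$ per period. Restricting $\mu$ to $N$ consecutive periods changes $K*\mu$ by $\mathcal{O}(1/t)$ at interior points a distance $t$ from the ends, uniformly in $N$. The restriction thus has at least $Nk'-\mathcal{O}(1)$ peaks and at most $Nk$ atoms. Our hypothesis gives $k'\leq k$. It follows that $\Phi(\mu)=\sgn F$ defines a map $\Phi:X\to Y^*$, which is continuous by dominated convergence.

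\emph{The degree.} Consider the composition
\[
h:\ \mathbb{S}^{2k-1}\cong X\xrightarrow{\ \Phi\ }Y^*\xrightarrow{\ c/\|c\|\ }\mathbb{S}^{2k-1}.
\]
Every map here commutes with translations of $\mathbb{T}$. For a prime $q>k$, translation by $L/q$ multiplies the $j$th coordinate by $e^{2\pi ij/q}$, and so generates a free action of $\Z/q\Z$ on $\mathbb{S}^{2k-1}$. A self-map that commutes with such an action has Lefschetz number divisible by $q$~\cite{Dold}. Thus $\deg h\equiv1\pmod q$, and in particular $\deg h\neq0$.

Put $p_0=p_k-L$. For $0\leq\tau\leq1$, let $g_\tau$ equal $1$ on the arcs $(p_j-\tau(p_j-p_{j-1}),p_j)$, $1\leq j\leq k$, and $-1$ elsewhere. These functions form an embedded arc $\gamma\subset Y$ from $-1$ to $1$. The complement of an embedded arc in a sphere has trivial reduced homology~\cite[Prop.~2B.1]{Hatcher}. If $\Phi(X)$ missed $\gamma$, then $h$ would factor through $Y\setminus\gamma$ and have degree zero. Hence $\Phi(\mu)=g_\tau$ for some $\mu\in X$ and $0<\tau<1$. For this $\mu$, the function $F$ changes sign downward at each $p_j$.
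\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
If some finitely supported measure has more peaks than atoms, then $D_k(K)=\infty$ for large $k$ and there is nothing more to prove. Otherwise, we show that $D_k(K)\geq\frac2\pi\log k-2R-2$, with $R$ from Lemma~\ref{lem:force}. We may assume that this number is positive. Choose
\[
x_0\in\left[\tfrac2\pi\log k-R-1,\ \tfrac2\pi\log k-R\right]
\]
so that $L=2x_0$ is nonresonant. Lemma~\ref{lem:prescribe} gives an $L$-periodic measure with at most $k$ atoms per period and $k$ peaks in $(0,1)$. By Lemma~\ref{lem:force}, it has an atom $\lambda$ with $|\lambda-x_0|<R$. The open interval $(\lambda-L,\lambda)$ then contains at most $k-1$ atoms, and it includes $[-x_0+R,x_0-R]$.

Restrict the measure to a large bounded interval and normalize it. The result is finitely supported and still has at least $k$ peaks in $(0,1)$. Any matching of $k$ of these peaks must use an atom outside $[-x_0+R,x_0-R]$. Hence $D_k(K)\geq x_0-R-1$.
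\end{proof}

\section{Examples}\label{sec:examples}
We give extremal matrices for the Poisson kernel, exhibit spurious peaks for high-order kernels, and return to the Dirac operator.

\subsection{Example 1: Bethe roots}\label{sec:bethe}
For the Poisson kernel, the topological argument can be replaced by a direct construction.

\begin{theorem}\label{thm:bethe}
For any real $\eta_1<\dots<\eta_{2k}$, there is a probability measure $\mu$ supported on exactly $k$ points such that $P_1*\mu$ has one peak in each interval $(\eta_{2j-1},\eta_{2j})$ and no other peaks.
\end{theorem}
\begin{proof}
We seek $\lambda_1<\dots<\lambda_k$ and $w_j>0$ such that
\begin{equation}\label{eq:U}
U(x):=1-\frac{\prod_{l=1}^{2k}(x-\eta_l)}{\prod_{j=1}^k\left((x-\lambda_j)^2+1\right)}=\sum_{j=1}^k\frac{w_j}{(x-\lambda_j)^2+1}.
\end{equation}
The real rational function $U$ vanishes at infinity, and its residue at $\lambda_j+i$ is $w_j/(2i)$ with
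\[
w_j=-\frac{\prod_l(\lambda_j-\eta_l+i)}{\prod_{r\neq j}(\lambda_j-\lambda_r)(\lambda_j-\lambda_r+2i)}.
\]
It therefore suffices to make these numbers positive. Since $\arg(s+i)=\pi/2-\arctan s$, we have, modulo $2\pi$,
\[
\arg w_j=\pi\left(j-\frac{k+1}2\right)-B_j,\qquad B_j=\sum_{l}\arctan(\lambda_j-\eta_l)-\sum_{r\neq j}\arctan\frac{\lambda_j-\lambda_r}2.
\]
Thus we need only solve
\begin{equation}\label{eq:bethe}
B_j=\pi\left(j-\frac{k+1}2\right),\qquad1\leq j\leq k.
\end{equation}
Let $A(s)=\int_0^s\arctan t\,dt$, and consider the symmetric function
\[
\mathcal{A}(\lambda)=\sum_{j,l}A(\lambda_j-\eta_l)-\sum_{j<r}\left[2A\left(\frac{\lambda_j-\lambda_r}2\right)+\frac\pi2|\lambda_j-\lambda_r|\right],\qquad\lambda\in\R^k.
\]
We have $A(s)\leq\frac\pi2|s|$, and $A(s)\sim\frac\pi2|s|$ at infinity. Hence $\mathcal{A}(\lambda)\geq(\pi k-\pi(k-1)-o(1))\|\lambda\|_1$ as $\|\lambda\|_1\to\infty$, and $\mathcal{A}$ has a minimizer. Its coordinates are distinct, because if $\lambda_j=\lambda_r$ with $j\neq r$, then the one-sided derivatives of $\mathcal{A}$ in the directions $\pm e_j$ have a negative sum. After ordering the coordinates, the equation $\nabla\mathcal{A}=0$ is exactly~\eqref{eq:bethe}.

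Let $\mu$ be proportional to $\sum_jw_j\delta_{\lambda_j}$. By~\eqref{eq:U}, $U>1$ on each interval $(\eta_{2j-1},\eta_{2j})$ and $U=1$ at its endpoints, so each of these intervals contains a peak. Theorem~\ref{thm:cluster} excludes further peaks.
\end{proof}

In the variables $\lambda_j/2$, the equations~\eqref{eq:bethe} are the Bethe equations of an inhomogeneous Heisenberg chain with $2k$ sites, with the quantum numbers of the antiferromagnetic ground state. For $k=2$ and all $\eta_l=0$, they give $\lambda_j=\pm1/\sqrt3$. This is the separation at which two equal Lorentzian lines merge, according to Sparrow's resolution criterion~\cite{Sparrow}.

These matrices have as many peaks as eigenvalues, so both bounds in Theorem~\ref{thm:sech} apply to them. Placing all the $\eta_l$ in $(0,1/k)$ and letting $k\to\infty$ has three consequences.
\begin{enumerate}
\item The interval $(0,1/k)$ contains $k$ peaks and only $\mathcal{O}(\log^2k)$ eigenvalues. An interval free of spectrum can therefore contain arbitrarily many Poisson peaks.
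\item For fixed $D>0$, the fraction of eigenvalues outside $[-D,D]$ tends to $\frac4\pi\arctan(e^{-\pi D/2})$. So a positive fraction of the peaks cannot be matched within any fixed multiple of $\epsilon$.
\item By Lemma~\ref{lem:force}, some eigenvalue exceeds $\frac2\pi\log k-2R$. Since a matching uses all $k$ eigenvalues, these $k\times k$ matrices attain the lower bound in Theorem~\ref{thm:main}(i) for $K=P_1$.
\end{enumerate}

\subsection{Example 2: Equispaced poles}\label{sec:equi}
We prove Theorem~\ref{thm:main}(iii) by finding measures with more peaks than atoms. The second-order kernel in~\cite{CHT}, which is the default in their software, is
\[
K(x)=\frac{20}{9\pi\left((x-\frac13)^2+1\right)\left((x+\frac13)^2+1\right)},\qquad\widehat K(\omega)=e^{-|\omega|}\left(\cos\frac\omega3+3\sin\frac{|\omega|}3\right).
\]
It is positive and has a single peak. However, at $\omega_0=3(\pi-\arctan\frac13)>8$ we have $\widehat K(\omega_0)=0$ and $\widehat K(2\omega_0)=-e^{-2\omega_0}$. With $h=2\pi/\omega_0$, Poisson summation gives
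\[
h\sum_{j\in\Z}K(x-jh)=1-2e^{-2\omega_0}\cos(2\omega_0x)+E(x),\qquad|E(x)|\leq\frac{2\sqrt{10}\,e^{-3\omega_0}}{1-e^{-\omega_0}}<e^{-2\omega_0}.
\]
This function is below $1-e^{-2\omega_0}$ on $\frac h2\Z$ and above $1+e^{-2\omega_0}$ midway between these points. Keeping only the terms $1\leq j\leq n$ changes it by less than $e^{-2\omega_0}$ on $[h,nh]$, except within a bounded distance of the endpoints. Hence $n$ equally weighted eigenvalues with spacing $h\epsilon\approx0.74\epsilon$ produce at least $2n-\mathcal{O}(1)$ peaks.

For $m\geq3$, the kernel is even and $\int x^2K(x)\,dx=0$, so $K(\pm x_1)<0$ for some $x_1$. If $K$ has more than one peak, a single atom is the required example. Otherwise its only peak is at $0$, so $K(0)>0$ and we can take $x_1>0$. As $T\to\infty$, the function $K(x-T)+K(x+T)$ tends to $K(0)$ at $x=\pm T$, to $K(x_1)<0$ at the four points $\pm T\pm x_1$, and to $0$ at the origin. Two distant atoms therefore produce at least three peaks. This argument applies to every even admissible kernel of order at least three.

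\subsection{Example 3: Isolated eigenvalues and the Dirac operator}
Additional solves can still improve the accuracy of isolated eigenvalues without losing the counting guarantee. Let $K=P_m$, and let $\lambda$ be an isolated point of $S$ with mass $w$. Uniformly for $|s|\leq1$,
\[
\epsilon^2[K_\epsilon*\mu]'(\lambda+\epsilon s)=wK'(s)+\mathcal{O}(\epsilon^{2m+1}),\qquad\text{as}\quad\epsilon\downarrow0.
\]
Since $-K'(s)/s$ is positive and continuous, there is a peak at $\lambda+\mathcal{O}(\epsilon^{2m+2})$. For small $\epsilon$, Theorem~\ref{thm:cluster} shows that it is the only one near $\lambda$.

The Dirac computation in~\cite[\S7.3]{CHT} uses the Poisson kernel with $\epsilon=10^{-10}$. The eigenvalues are $E_j=(1+0.64(j+0.6)^{-2})^{-1/2}$, and $E_{j+1}-E_j>6\epsilon$ for $0\leq j\leq1000$. By Theorem~\ref{thm:cluster}, each peak of the exact smoothed measure in $(-1+\epsilon,E_{1000}+3\epsilon)$ lies within $\epsilon/\sqrt3$ of an eigenvalue, and no two of these peaks share one. This holds for every $f$, at the value of $\epsilon$ actually used.

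\section{Conclusions and open questions}\label{sec:conc}
We have shown that $k$ peaks of a Poisson-smoothed spectral measure certify $k$ distinct spectral points within $(\frac2\pi\log k+\mathcal{O}(1))\epsilon$. No fixed rational kernel with shifts at least as far from the real axis improves this by more than a constant multiple of $\epsilon$. The lower bound concerns the positions of the peaks and does not restrict other ways of processing resolvent values. The extremal examples involve very shallow peaks, as Corollary~\ref{cor:sharp} shows they must.

We have not computed the additive constants, which depend on the kernel. We do not know whether the error $\mathcal{O}(\log^2k)$ in Theorem~\ref{thm:sech} can be reduced to $\mathcal{O}(1)$. It would also be useful to characterize the rational kernels for which $D_k$ is finite for every $k$.

\appendix
\section{Counting bounds}\label{sec:app}
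This appendix proves Theorems~\ref{thm:match} and~\ref{thm:sech}. Throughout, $K=P_m$, and $C$ denotes positive constants that depend only on $m$. We first control $|F|$ by a slowly varying weight. Define
\[
v(s)=(1+s^2)^{-m-1},\qquad W(x)=|F(x)|+[v*\mu](x),\qquad d(z)=\min\{1,\dist(z,S+i)\}.
\]

\begin{lemma}\label{lem:growth}
The function $\log W$ is $C$-Lipschitz on $\R$. Moreover, for $0\leq y\leq1$ and $t\notin S$,
\[
|F(x+iy)|\leq CW(x)\,d(x+iy)^{-2},\qquad|F(t+i)|\geq W(t)/C.
\]
\end{lemma}
\begin{proof}
On $\R$ we have $|K''|+|v'|\leq Cv$, so $|W'|\leq CW$ almost everywhere. Next,
\begin{equation}\label{eq:diff}
|K'(s+iy)-K'(s)|\leq Cv(s)\max\{1,|s+iy-i|^{-2}\}.
\end{equation}
For $|s|\geq1$ this follows by integrating $K''$, and for $|s|\leq1$ it holds because the only singularity is a double pole at $i$. Integrating~\eqref{eq:diff} against $\mu$ gives the upper bound.

By Lemma~\ref{lem:sign}, $\im K'(s+i)$ is positive for $s\neq0$. It is asymptotic to $\alpha_1/(2\pi s^2)$ as $s\to0$, and to $K''(s)\sim2m(2m+1)c_ms^{-2m-2}$ as $|s|\to\infty$. Hence $v(s)\max\{1,s^{-2}\}\leq C\im K'(s+i)$. Together with~\eqref{eq:diff}, this gives
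\[
|F(t+i)-F(t)|+[v*\mu](t)\leq C\im F(t+i),
\]
and so $W(t)\leq C|F(t+i)|$.
\end{proof}

We also need a weighted argument principle, in the spirit of Littlewood's lemma~\cite[\S3.8]{Titchmarsh}.

\begin{lemma}\label{lem:green}
Let $\Omega=J\times(-1,1)$, where $S\cap J$ is finite and either $J=\R$ or $J=(a,b)$ with $a,b\notin S$. Let $\chi\geq0$ be harmonic in $\Omega$ and smooth on $\overline\Omega$, with $\chi(t\pm i)=\chi_0(t)\leq1$ and $\int_J|\chi_0'|\leq2$. Suppose that $\chi$ vanishes on the vertical sides or, if $J=\R$, that $\chi$ and $\nabla\chi$ decay exponentially. Then
\[
\sum_{\xi\in J,\ F(\xi)=0}\chi(\xi)\leq2\sum_{\lambda\in S\cap J}\chi_0(\lambda)+1-\frac1{2\pi}\int_{\partial\Omega}\log|F|\,\partial_\nu\chi\,|dz|,
\]
where $\partial_\nu$ is the outward normal derivative.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sign}, $F$ has no zeros on the horizontal sides, and $\theta(t)=\arg F(t+i)\in(0,\pi)$. The function $\theta$ extends smoothly across each $\lambda\in S\cap J$, since $(t-\lambda)^2F(t+i)$ is analytic and nonzero there. The Cauchy--Riemann equations and symmetry give $\partial_\nu\log|F|=-\theta'$ on both horizontal sides.

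Apply Green's identity to $\chi$ and $\log|F|$, after removing small discs about the zeros and poles of $F$. Each double pole $\lambda\pm i$ contributes $2\pi\chi_0(\lambda)$, and zeros on the vertical sides contribute nothing. If $J=\R$, then $F$ is rational and there is no contribution from infinity. We obtain
\[
2\pi\sum_{\xi\in\Omega,\ F(\xi)=0}\chi(\xi)=4\pi\sum_{\lambda\in S\cap J}\chi_0(\lambda)-2\int_J\chi_0\theta'\,dt-\int_{\partial\Omega}\log|F|\,\partial_\nu\chi\,|dz|,
\]
with zeros counted by multiplicity. Finally, $-\int_J\chi_0\theta'=\int_J\chi_0'(\theta-\pi/2)\leq\pi$, and nonreal zeros can be discarded because $\chi\geq0$.
\end{proof}

\subsection{The matching bound}\label{app:match}
\begin{proof}[Proof of Theorem~\ref{thm:match}]
Let $p_1<\dots<p_k$ be any members of the given set of peaks, and put $D_*=\frac2\pi\log M+2$.

\textbf{Step 1: Counting with a bounded loss.} We claim that there is an integer $C_*\geq1$, depending only on $m$, such that
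\begin{equation}\label{eq:loss}
\#\left(S\cap[p_1-D_*-1,\ p_k+D_*+1]\right)\geq k-C_*.
\end{equation}
We may assume that this set is finite. Choose $a\in[p_1-D_*-1,p_1-D_*]$ and $b\in[p_k+D_*,p_k+D_*+1]$ outside $S$. Fix a smooth concave function $\phi$ on $[0,\infty)$ with $\phi(t)=t$ for $t\leq1/2$ and $\phi(t)=1$ for $t\geq3/2$. Let $\chi_0(x)=\phi(\min\{x-a,b-x\})$, and let $\chi$ be harmonic in $\Omega=(a,b)\times(-1,1)$ with boundary values $\chi_0(\re z)$. Odd reflection in the vertical sides gives smooth periodic boundary data, so $\chi$ is smooth on $\overline\Omega$.

Put $B=\|\phi''\|_\infty$. Since $-B\leq\chi_0''\leq0$, the maximum principle gives $\chi\geq0$ and $0\leq\chi_0-\chi\leq\frac B2(1-y^2)\leq B\cos(\pi y/2)$. It follows that
\begin{equation}\label{eq:barrier}
0\leq\chi_0(x)-\chi(x+iy)\leq Be^\pi\left(e^{\pi(a-x)/2}+e^{\pi(x-b)/2}\right)\cos(\pi y/2).
\end{equation}
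Indeed, this is immediate for $x\leq a+2$ and for $x\geq b-2$, and it extends to the region in between, where both sides are harmonic. Consequently,
\[
0\leq\partial_\nu\chi\leq Ce^{-\frac\pi2\min\{x-a,\,b-x\}}\ \text{ on the horizontal sides},\qquad-1\leq\partial_\nu\chi\leq0\ \text{ on the vertical sides}.
\]

By symmetry about $x=(a+b)/2$, the integral of $\partial_\nu\chi$ over the right half of $\partial\Omega$ vanishes. On that half we can therefore replace $\log|F|$ by $\log(|F|/W(b))$. Lemma~\ref{lem:growth} gives
\[
-\log\frac{|F(t\pm i)|}{W(b)}\leq C(1+b-t),\qquad\log\frac{|F(b+iy)|}{W(b)}\leq C+2\log\frac1{1-|y|}.
\]
In view of the signs of $\partial_\nu\chi$, these one-sided bounds suffice. Treating the left half in the same way, we find that $-\int_{\partial\Omega}\log|F|\,\partial_\nu\chi\,|dz|\leq C$.

The peaks $p_j$, together with one local minimum between each consecutive pair, give $2k-1$ zeros $\xi$ of $F$ in $[p_1,p_k]$. At most $2M+1$ of them lie in any unit interval, and $\chi_0(\xi)=1$ for each. Summing~\eqref{eq:barrier} over them gives $\sum(1-\chi(\xi))\leq CMe^{-\pi D_*/2}\leq C$. Lemma~\ref{lem:green} now yields $2k-1\leq2\,\#(S\cap(a,b))+C$, which proves~\eqref{eq:loss}.

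\textbf{Step 2: Removing the loss.} Let $D=D_*+1+3C_*$, and suppose that $[p_1-D,p_k+D]$ contains fewer than $k$ points of $S$. By~\eqref{eq:loss}, each of the two added intervals of length $3C_*$ contains fewer than $C_*$ points of $S$. Each therefore contains an open interval of length $3$ that misses $S$. Theorem~\ref{thm:cluster}, applied to the midpoints of these intervals, gives at least $k$ points of $S$ between them. This is a contradiction, so $[p_1-D,p_k+D]$ contains at least $k$ points of $S$.

\textbf{Step 3: Matching.} Take any subset of the given peaks and form the union of the intervals $[p-D,p+D]$ over this subset. By Step~2, each component of the union contains at least as many points of $S$ as it contains members of the subset. This is the hypothesis of Hall's marriage theorem for the finitely many sets $S\cap[p-D,p+D]$, which therefore have distinct representatives.
\end{proof}

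\subsection{The hyperbolic secant law}\label{app:sech}
\begin{proof}[Proof of~\eqref{eq:sech}]
Write $H(x)=\int_I\sigma(t-x)\,dt$, and order the peaks. By monotone convergence, we can take $I=(a,b)$ bounded and open. Since $H\leq\min\{1,(b-a)/2\}$, we may also assume that $\#(S\cap I)\leq k$ and $b-a>2/k$.

Let $\xi_1,\dots,\xi_{2k-1}$ be the peaks together with one local minimum between each consecutive pair. The function $H$ increases up to $(a+b)/2$ and then decreases. Its value at the minimum between $p_j$ and $p_{j+1}$ is therefore at least $\min\{H(p_j),H(p_{j+1})\}$, and these lower bounds sum to $\sum_jH(p_j)-\max_jH(p_j)$. Hence
\begin{equation}\label{eq:troughs}
\sum_{l=1}^{2k-1}H(\xi_l)\geq2\sum_{j=1}^kH(p_j)-1.
\end{equation}
From now on we use only that $F(\xi_l)=0$. Richter's theorem~\cite{Richter} states that the integrals of $N$ integrable real functions against a positive measure on a set can be reproduced by a positive measure on at most $N$ points of that set. Apply it to $\mu$ restricted to $\R\setminus I$, with the $2k$ functions $1$ and $K'(\xi_l-\cdot)$. This leaves $S\cap I$ and the conditions $F(\xi_l)=0$ unchanged, so we may assume that $\#S\leq3k$.

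Fix a smooth nondecreasing function $\psi_1$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Set $\psi(t)=\psi_1(kt)$, $b'=b-1/k$, and $\chi_0(t)=\psi(t-a)-\psi(t-b')$. Then $0\leq\chi_0\leq\mathbf{1}_I$, and $\chi_0=1$ on $[a+1/k,b']$. Let $\chi$ be the bounded harmonic function in the strip with values $\chi_0$ on both sides. It is given by the Fourier multiplier $\cosh(\omega y)/\cosh\omega$, so it is smooth and decays exponentially with its gradient. Since $\widehat\sigma(\omega)=\sech\omega$, on the real axis we have
\begin{equation}\label{eq:chiH}
\chi=\sigma*\chi_0\geq H-1/k.
\end{equation}
The normal derivative has multiplier $\omega\tanh\omega$, which gives
\[
\partial_\nu\chi(t\pm i)=\kappa(t-a)-\kappa(t-b'),\qquad\kappa(t)=\mathrm{p.v.}\!\int_\R\frac{\psi'(t-s)}{2\sinh(\pi s/2)}\,ds.
\]
Here $\int_\R\kappa=0$ and $|\kappa(t)|\leq C\min\{k,|t|^{-1}\}e^{-|t|}$. For $|t|\geq2/k$, this bound holds because $\psi'$ is a probability density on $[0,1/k]$. For $|t|\leq2/k$, it follows from the oddness of $\sinh$ and from $|\psi''|\leq Ck^2$. In particular, $\int_\R(1+|t|)|\kappa(t)|\,dt\leq C\log(k+1)$.

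For $x\in\{a,b'\}$, we subtract the constant $\log W(x)$ and use Lemma~\ref{lem:growth} to obtain
\[
\left|\int_\R\log|F(t+i)|\,\kappa(t-x)\,dt\right|\leq\int_\R\left(C(1+|t-x|)+2\log\frac1{d(t+i)}\right)|\kappa(t-x)|\,dt.
\]
Moreover,
\[
\log\frac1{d(t+i)}\leq2\log k+\sum_{\lambda\in S}\log^+\frac1{k^2|t-\lambda|}.
\]
The last sum has integral at most $3k\cdot2/k^2$, while $|\kappa|\leq Ck$. The boundary integral in Lemma~\ref{lem:green}, with $J=\R$, is therefore at most $C\log^2(k+1)$ in modulus. Combining that lemma with~\eqref{eq:troughs} and~\eqref{eq:chiH} gives
\[
2\sum_{j=1}^kH(p_j)-3\leq2\,\#(S\cap I)+1+C\log^2(k+1).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bethe} H.~Bethe, \emph{Zur Theorie der Metalle. I}, Z. Phys., 71 (1931), pp.~205--226.
\bibitem{CHT} M.~J. Colbrook, A.~Horning, and A.~Townsend, \emph{Computing spectral measures of self-adjoint operators}, SIAM Rev., 63 (2021), pp.~489--524; arXiv:2006.01766.
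\bibitem{CHX} M.~J. Colbrook, A.~Horning, and T.~Xie, \emph{Computing generalized eigenfunctions in rigged Hilbert spaces}, arXiv:2410.08343, 2024.
\bibitem{Dold} A.~Dold, \emph{Simple proofs of some Borsuk--Ulam results}, Contemp. Math., 19 (1983), pp.~65--69.
\bibitem{Duan} X.~Duan, \emph{Critical points of line restrictions of signed point-charge potentials}, arXiv:2608.28376, 2026.
\bibitem{EFR} H.~Edelsbrunner, B.~T. Fasy, and G.~Rote, \emph{Add isotropic Gaussian kernels at own risk: More and more resilient modes in higher dimensions}, Discrete Comput. Geom., 49 (2013), pp.~797--822.
\bibitem{GNS} A.~Gabrielov, D.~Novikov, and B.~Shapiro, \emph{Mystery of point charges}, Proc. Lond. Math. Soc., 95 (2007), pp.~443--472.
\bibitem{GS} U.~Grenander and G.~Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.
\bibitem{Hatcher} A.~Hatcher, \emph{Algebraic Topology}, Cambridge University Press, 2002.
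\bibitem{Hulthen} L.~Hulth\'en, \emph{\"Uber das Austauschproblem eines Kristalles}, Ark. Mat. Astron. Fys., 26A (1938), no.~11.
\bibitem{Kozlowski} K.~K. Kozlowski, \emph{On condensation properties of Bethe roots associated with the XXZ chain}, Comm. Math. Phys., 357 (2018), pp.~1009--1069.
\bibitem{Oliveira} G.~Oliveira, \emph{Critical points of point charge potentials along lines}, arXiv:2609.00336, 2026.
\bibitem{Parlett} B.~N. Parlett, \emph{The Symmetric Eigenvalue Problem}, SIAM, 1998.
\bibitem{Richter} H.~Richter, \emph{Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten}, Bl. Dtsch. Ges. Versicherungsmath., 3 (1957), pp.~147--162.
\bibitem{SS} H.~S. Shapiro and A.~L. Shields, \emph{On the zeros of functions with finite Dirichlet integral and some related function spaces}, Math. Z., 80 (1962), pp.~217--229.
\bibitem{Silverman} B.~W. Silverman, \emph{Using kernel density estimates to investigate multimodality}, J. R. Stat. Soc. Ser. B, 43 (1981), pp.~97--99.
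\bibitem{Sparrow} C.~M. Sparrow, \emph{On spectroscopic resolving power}, Astrophys. J., 44 (1916), pp.~76--86.
\bibitem{Titchmarsh} E.~C. Titchmarsh, \emph{The Theory of Functions}, 2nd ed., Oxford University Press, 1939.
\bibitem{YangYang} C.~N. Yang and C.~P. Yang, \emph{Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction}, J. Math. Phys., 10 (1969), pp.~1115--1122.
\end{thebibliography}
\end{document}
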